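# Tiny Adversarial Solver Errors Limit the Speedup of Client-Reshuffling-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under client reshuffling, $n$ clients are split into $R$ cohorts of size $C$, and each client participates once per meta-epoch. In the analysis of the Douglas–Rachford method FedCDR, inexact local solves affect only constants. We show that they change the best achievable communication complexity. We consider $L$-smooth nonconvex losses in unrestricted dimension, with arbitrary heterogeneity, initial gap $\Delta$, target gradient norm $\epsilon$, and adversarial solver errors of size $\delta\le\epsilon/8$. Let $R\ge2$, $\Lambda=L\Delta/\epsilon^2\ge2$ and $H=\log_2(\epsilon/\delta)$. If the errors may depend on the permutation of the current meta-epoch, every randomized algorithm needs $\Omega(R+R\Lambda/H)$ rounds. If they may depend only on the past, it needs $\Omega(R+R\Lambda/(\sqrt R+H))$ rounds. A variance-reduced method attains the first bound when $H\le\min\{R,n^{1/3}\}$, and the second when also $C\ge R$. In particular, for $R\ge16$, $C\ge R^2$ and $\Lambda\ge R$, exact solves allow $O(\Lambda)$ rounds, while past-dependent errors of size $2^{-\sqrt R}\epsilon$ force $\Theta(\sqrt R\Lambda)$. Our hard instance amplifies a tiny error until it determines which clients hold the next useful gradient.

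## 1 Introduction

Client reshuffling is a participation scheme for federated learning (FL) in which a fresh random permutation determines the cohorts of each meta-epoch (Malinovsky et al., 2023). It spreads the workload evenly. It also makes participation predictable, because a client who has just been served cannot return before the next meta-epoch.

FedCDR (Anonymous) combines this scheme with Douglas–Rachford splitting. Its stated bound reaches an $\epsilon$-approximate stationary point in $O(\Lambda)$ meta-epochs, where $\Lambda=L\Delta/\epsilon^2$, whatever the heterogeneity. The local proximal problems may be solved inexactly. Only the size of the errors is restricted, and they enter only the constant.

With $R$ rounds per meta-epoch, this bound amounts to $O(R\Lambda)$ rounds. Thus a whole meta-epoch is credited with the progress of one gradient step. One would hope to do much better, and to lose nothing to the local solver once its errors are polynomially small. We therefore ask:

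> *How much faster than the FedCDR bound can a client-reshuffling method be, if all it knows about its local solver is the accuracy?*

We determine the answer up to constants over a wide range of parameters.

### 1.1 Our Main Contributions

Throughout, the losses are smooth and nonconvex, the dimension is unrestricted, and the solver errors are adversarial with size $\delta\le\epsilon/8$. We write $H=\log_2(\epsilon/\delta)$ and $C=n/R$.

**Lower Bounds.** If the errors may depend on the current permutation, no method improves on $R\Lambda$ rounds by more than a factor $O(H)$. If they may depend only on the past, the factor is at most $O(\sqrt R+H)$. Both results cover randomized algorithms with unlimited memory and any fixed number of local solves per visit (Theorem 1).

**Matching Upper Bounds.** The first bound is attained when $H\le\min\{R,n^{1/3}\}$. The second is attained when, in addition, $C\ge R$ (Theorem 2 and Corollary 1). In the first case the optimal speedup is proportional to the number of correct bits that the solver delivers.

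**A Separation.** For large cohorts and $\Lambda\ge R$, there is a range of $\delta$ in which errors of the same size lead to $O(\Lambda)$, $\Theta(\sqrt R\Lambda)$ or $\Theta(R\Lambda/H)$ rounds. The outcome depends only on what the errors may know about the schedule (Corollary 2).

**Technical Novelty.** The losses are fixed before any permutation is drawn, so they cannot directly target the unavailable clients. Our instance contains a branch for every sufficiently large set $A$ of clients, and only members of $A$ can continue along that branch. The solver selects a branch by tilting one gradient through an angle of order $\delta/\epsilon$. Then $O(H)$ links of the form $u\mapsto uu^\top$ amplify the tilt. These links never reveal a direction along which the algorithm could undo it.

## 2 Related Work

**Client Reshuffling.** Reshuffled and cyclic participation were analyzed by Malinovsky et al. (2023), Cho et al. (2023) and Demidovich et al. (2024), with bounds that depend on heterogeneity. FedCDR adapts FedDR (Tran-Dinh et al., 2021) to remove this dependence. The survey of Emmanouilidis (2027) collects lower bounds for reshuffling. All of them concern named algorithms, and it records none specific to reshuffling for general smooth nonconvex minimization.

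**Oracle Lower Bounds.** Carmon et al. (2020) prove an $\Omega(\Lambda)$ bound for a single function. For sums of individually smooth functions, Peng et al. (2026) show that $\Omega(n+\sqrt n\Lambda)$ exact gradients are necessary, matching SPIDER and PAGE (Fang et al., 2018; Li et al., 2021). They list noisy finite-sum oracles as an open direction. With one gradient per visit, their result gives $\Omega(R+\sqrt n\Lambda/C)$ rounds. Under reshuffling with past-dependent errors and $H\le\sqrt R$, our second term is larger by a factor $\sqrt C$, and we allow local steps.

**Inexact Oracles.** Error accumulation in accelerated convex methods was studied by Schmidt et al. (2011) and Devolder et al. (2014). Ahn et al. (2022) study how much small oracle errors can change an algorithm's output. Shyam and Bullins (2026) study biased derivatives in stochastic nonconvex optimization. In our construction the errors do harm through the information they carry about the schedule, which is why exponentially small errors suffice.

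**Borrowed Techniques.** We use chain constructions, random rotations and radial clipping as in Woodworth and Srebro (2016) and Carmon et al. (2020). The odd–even splitting of a chain is from Arjevani and Shamir (2015). Decorrelating vectors by tensor powers is a standard device. Our upper bounds use the SVRG and SARAH estimators (Johnson and Zhang, 2013; Nguyen et al., 2017), the descent inequality of Li et al. (2021), and a discrete Grönwall argument.

## 3 Preliminaries

We consider
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad n=RC,\quad R\ge2 .$$
Each meta-epoch draws an independent uniform permutation of $[n]$ and cuts it into $R$ consecutive cohorts of size $C$, one per communication round.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Definition 1 (Approximate stationary point).** A random point $\tilde x$ is an $\epsilon$-approximate stationary point if $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon^2$.

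**Definition 2 (Local solve).** A request by client $i$ is a pair $(y,\eta)$ with $y\in\mathbb R^d$ and $0\le\eta<1/L$. An answer $g$ is *$\delta$-accurate* if
$$\|g-\nabla f_i(y-\eta g)\|\le\delta .$$

For $\eta=0$ this is an inexact gradient, which we denote by $g_i(y)$. For $\eta>0$, strong convexity of the proximal subproblem shows that $x=y-\eta g$ satisfies
$$\|x-\operatorname{prox}_{\eta f_i}(y)\|\le\frac{\eta\delta}{1-\eta L}.\tag{1}$$
This is the notion of inexactness used by FedCDR.

**Definition 3 (Solvers).** For a given instance, a solver is a rule that returns a $\delta$-accurate answer to every request. It is

- *oblivious* if the answer depends only on the client and the request;
- *causal* if the answer may also depend on everything that has happened so far;
- *informed* if it may additionally depend on the permutation of the current meta-epoch.

The exact solver is oblivious for every $\delta$. Informed solvers model a permutation that is announced when it is drawn.

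**Definition 4 (Algorithms and complexity).** In each round, the server sends arbitrary messages to the cohort. Each member makes at most $Q$ adaptive requests, without further communication, and sends an arbitrary reply. The losses are accessible only through these requests. Memory and randomization are unrestricted, and $Q$ is any number independent of the dimension and the instance.

We write $N_{\rm obl}\le N_{\rm cau}\le N_{\rm inf}$ for the least number of rounds in which some algorithm finds an $\epsilon$-approximate stationary point in every dimension, for every instance and every solver of the respective class.

From now on we assume
$$\Lambda:=L\Delta/\epsilon^2\ge2,\qquad H:=\log_2(\epsilon/\delta)\in[3,\infty).\tag{2}$$
All hidden constants are absolute.

## 4 Algorithm

Algorithm 1 alternates between two meta-epochs. The first estimates the full gradient at an anchor. The second takes variance-reduced steps, using two gradient requests per contributing client. Set $j^\circ=j-1$ in the *recursive* variant and $j^\circ=0$ in the *anchored* variant.

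---

**Algorithm 1** Variance reduction under client reshuffling

**Input:** number of steps $J$, batch size $b$ with $(J-1)\lceil b/C\rceil\le R$, number of cycles $T$, anchor $x_0=0$.

Repeat $T$ times:

1. During one meta-epoch, compute $\bar g_0=\frac1n\sum_ig_i(x_0)$. Set $x_1=x_0-\bar g_0/(2L)$.
2. During the next meta-epoch, for $j=1,\dots,J-1$, take the next $\lceil b/C\rceil$ rounds. Let $S_j$ be their first $b$ clients in permutation order, and set
$$\bar g_j=\bar g_{j^\circ}+\frac1b\sum_{i\in S_j}\big(g_i(x_j)-g_i(x_{j^\circ})\big),\qquad x_{j+1}=x_j-\frac{\bar g_j}{2L}.$$
3. Use $x_J$ as the next anchor.

**Output:** a uniformly random point $\tilde x$ among the iterates $x_0,\dots,x_{J-1}$ of all cycles.

---

## 5 Complexity Analysis

We first state the lower bounds.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (2),*
$$N_{\rm inf}=\Omega\Big(R+\frac{R\Lambda}{H}\Big),\qquad N_{\rm cau}=\Omega\Big(R+\frac{R\Lambda}{\sqrt R+H}\Big).$$
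*Both bounds hold even if the algorithm knows all permutations in advance.*

The instance is constructed in Appendix A, and the proof is in Appendix B. The next theorem is proved in Appendix C.

**Theorem 2.** *Under the same hypotheses, Algorithm 1 with suitable parameters finds an $\epsilon$-approximate stationary point in $O(R+R\Lambda/J^*)$ rounds, for each row of the following table.*

| Case | Solver | Speedup $J^*$ |
|---|---|---|
| (i) | oblivious | $\min\{R,\ n^{1/3},\ \epsilon/\delta\}$ |
| (ii) | informed | $\min\{R,\ n^{1/3},\ H\}$ |
| (iii) | causal | $\min\{\sqrt R,\ n^{1/3},\ \epsilon/\delta\}$ |
| (iv) | causal | $\min\{\sqrt R,\ \sqrt C\}$ |

Case (ii) also applies to causal solvers. Comparing the two theorems gives the following results.

**Corollary 1.** *In the setting of Theorem 1, let $H\le\min\{R,n^{1/3}\}$. Then*
$$N_{\rm inf}=\Theta\Big(R+\frac{R\Lambda}{H}\Big).$$
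*If moreover $C\ge R$, or if $\min\{C,\epsilon/\delta\}\ge\sqrt R$, then*
$$N_{\rm cau}=\Theta\Big(R+\frac{R\Lambda}{\sqrt R+H}\Big).$$

**Corollary 2.** *Let $R\ge16$, $C\ge R^2$, $\Lambda\ge R$ and $2^{-\sqrt R}\le\delta/\epsilon\le1/R$. Then*
$$N_{\rm obl}=O(\Lambda),\qquad N_{\rm cau}=\Theta(\sqrt R\Lambda),\qquad N_{\rm inf}=\Theta(R\Lambda/H).$$

**Remark 1 (Consequences for FedCDR).** That paper suggests $\eta=1/(4L)$ and proximal tolerances that remain at least $\sqrt{M/2}/(T(R+1))$ during $T$ meta-epochs. With $M=\Delta/L$, its stated bound is $O(\Lambda)$ meta-epochs. By (1), these tolerances admit every $\delta$-accurate answer with
$$\delta=\min\Big\{\frac\epsilon8,\ \frac{\sqrt{L\Delta}}{T(R+1)}\Big\}.$$
For $T\le\Lambda$ this gives $H=O(\log(R\Lambda))$.

- *(Near-optimality)* Against informed errors within these tolerances, every method using such proximal solves needs $\Omega(\Lambda/\log(R\Lambda))$ meta-epochs. The stated bound can therefore be improved by at most a logarithmic factor.
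- *(Participation ratio)* That paper also reports its bound as a number of rounds that does not grow with $n/C$, although the quantity in its convergence inequality counts meta-epochs. Theorem 1 rules out such a round bound in this error model for every method, even with causal errors.

**Remark 2 (Communication–computation trade-off).** Suppose all that is known about the solver is that $E$ units of work give $\delta=2^{-E}\epsilon$. For $3\le E\le\min\{R,n^{1/3}\}$, the optimal guarantee against informed errors is $\Theta(R+R\Lambda/E)$ rounds.

**Remark 3 (Role of reshuffling).** Let $C\ge R$ and $\delta\le\epsilon/R$. If step 2 of Algorithm 1 uses independent uniform cohorts, then $O(R+\Lambda)$ rounds suffice against causal solvers (Appendix C). The factor $\sqrt R$ in Corollary 2 is thus a cost of the once-per-meta-epoch rule.

## 6 Conclusion

Under client reshuffling, the accuracy of the local solver limits how far the FedCDR bound can be improved. In the ranges of Corollary 1, the optimal speedup of the $R\Lambda$ term is $\Theta(H)$ against informed errors and $\Theta(\sqrt R+H)$ against causal errors. A faster guarantee for this problem class must restrict how the errors depend on the schedule, or change the participation scheme.

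# Appendix

## A Construction of the Hard Instance

**Clipping.** Fix a smooth, concave, nondecreasing function $\omega$ with $\omega(r)=r$ on $[0,1]$ and $\omega(r)=2$ for $r\ge3$. On any Euclidean space, let $\pi(v)=\omega(\|v\|)v/\|v\|$, with $\pi(0)=0$. Then $\pi$ is the identity on the unit ball, and
$$\min\{\|v\|,1\}\le\|\pi(v)\|\le\min\{\|v\|,2\}.$$
The Jacobian $\pi'(v)$ has eigenvalue $\omega'(\|v\|)$ along $v$ and $\omega(\|v\|)/\|v\|$ on $v^\perp$. It is therefore symmetric, has norm at most one, and preserves every subspace containing $v$. The map $\pi'$ is Lipschitz with an absolute constant $C_\pi$.

**Ramps.** Let $\mathcal K$ be a nonnegative orthant, or the positive semidefinite cone in a space of symmetric matrices with the Frobenius norm. Any two elements of $\mathcal K$ have nonnegative inner product. Write $v_\pm$ for the projection of $\pm v$ onto $\mathcal K$, so that $v=v_+-v_-$ and $v_+\perp v_-$. For $\ell\ge1$, define
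$$\psi_\ell(r)=\int_0^r\min\{t,\,1,\,(\ell+1-t)_+\}\,dt\in[0,\ell],\qquad \varphi_\ell(v)=\psi_\ell(\|v_-\|)-\psi_\ell(\|v_+\|).$$
The map $\chi(u)=\psi_\ell'(\|u\|)u/\|u\|$, with $\chi(0)=0$, is bounded and $1$-Lipschitz. Since $\nabla\frac12\|v_+\|^2=v_+$, we have $-\nabla\varphi_\ell(v)=\chi(v_+)+\chi(v_-)$. Hence $\varphi_\ell$ is $2$-smooth, and
$$-\nabla\varphi_\ell(v)\in\mathcal K,\qquad \|\nabla\varphi_\ell(v)\|\ge\min\{\|v\|,1\}\quad\text{if }\|v\|\le\ell.\tag{3}$$

**Links.** Fix integers $m\ge0$ and $k\ge1$, and reals $\ell\ge1$ and $\theta\in(0,1/2]$. Put
$$h=\lceil3\log_2(1/\theta)\rceil,\qquad q=2^h\ge\theta^{-3},\qquad\mathcal A=\{A\subseteq[n]:|A|\ge n/\ell\}.$$
We construct spaces $E_0=\mathbb R,E_1,\dots,E_p$. Link $j$ consists of quadratic maps $B_{i,j}:E_{j-1}\to E_j$, one for each client. There are $k$ blocks, each consisting of the following links in order.

1. **Relay links ($m+1$ of them).** Here $E_j=\mathbb R$. With $I_j=\{i\in[n]:i\equiv j\bmod2\}$, set
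$$B_{i,j}(u)=\frac n{|I_j|}\mathbf 1_{i\in I_j}\,u^2.$$

2. **One seed link.** Here $E_j$ has orthonormal basis $\{e_0\}\cup\{e_A:A\in\mathcal A\}$, and $B_{i,j}(u)=u^2e_0$.

3. **Squaring links ($h$ of them).** Here $E_j$ is the space of symmetric matrices on $E_{j-1}$, and $B_{i,j}(u)=uu^\top$.

4. **One test link.** Here $E_j=\mathbb R$ and $B_{i,j}(u)=\langle u,\Gamma_iu\rangle$, with $\Gamma_i$ defined next.

The input space of the test embeds isometrically in the $q$-th tensor power of the seed space. That power has an orthonormal basis indexed by words of length $q$ over $\{0\}\cup\mathcal A$. The operator $\Gamma_i$ is diagonal in this basis. Its entry is $1$ on the all-zero word, and $\frac n{|A|}\mathbf 1_{i\in A}$ on a word whose first nonzero letter is $A$. Thus $\|\Gamma_i\|\le\ell$ and $\frac1n\sum_i\Gamma_i=I$.

The cone $\mathcal K_j\subset E_j$ is the semidefinite cone for squaring links and the orthant otherwise. The average $\bar B_j(u)=\frac1n\sum_iB_{i,j}(u)$ equals $u^2$, $u^2e_0$, $uu^\top$ or $\|u\|^2$. In every case,
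$$\bar B_j(u)\in\mathcal K_j,\qquad\|\bar B_j(u)\|=\|u\|^2,\qquad\|\bar B_j'(u)\|\le2\|u\|.\tag{4}$$

For each test link $j$, set $\ell_{j-1}=\ell_j=s_j=\ell$. All other $\ell_j$ and $s_j$, including $\ell_0$, equal one. Then $s_j\le\min\{\ell_{j-1},\ell_j\}$, and $B_{i,j}$ is induced by a symmetric bilinear map of norm at most $3s_j$.

**The Chain.** Let $\kappa=1/20$, $\mu=\kappa/\ell$ and $v_0\equiv1$. On $E=E_1\oplus\dots\oplus E_p$, define
$$F_i(v)=\sum_{j=1}^p\Big[\varphi_{\ell_j}(v_j)-\kappa s_j\big\langle\pi(v_j/s_j),\,B_{i,j}(\pi(v_{j-1}/s_j))\big\rangle\Big],\qquad F=\frac1n\sum_iF_i,$$
where the $j$-th ramp uses $\mathcal K_j$. Link $j$ makes two contributions to $-\nabla F_i$:
$$\begin{aligned}
\text{forward, in }E_j:&\quad\kappa\,\pi'(v_j/s_j)\,B_{i,j}(\pi(v_{j-1}/s_j)),\\
\text{backward, in }E_{j-1}\ (j\ge2):&\quad\kappa\,\pi'(v_{j-1}/s_j)\,B_{i,j}'(\pi(v_{j-1}/s_j))^*\,\pi(v_j/s_j).
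\end{aligned}\tag{5}$$
Both vanish if $v_{j-1}=0$. The backward term also vanishes if $v_j=0$.

## B Proofs of the Lower Bounds

**Lemma 1.** *Let $w=m+h+1+2\ell$.*

*(a) Each $F_i$ has bounded gradient and is $L_0$-smooth for an absolute constant $L_0$.*

*(b) $F(0)-\inf F\le2kw$.*

*(c) If $|v_p|\le1$, then $\|\nabla F(v)+\mu v\|\ge1/40$.*

*Proof.* (a) The maps $\pi$ and $\pi'$ are bounded and Lipschitz. Hence $(u,u')\mapsto\langle\pi(u'),B_{i,j}(\pi(u))\rangle$ has a bounded, $O(s_j)$-Lipschitz gradient. Dividing the arguments by $s_j$ and multiplying the value by $s_j$ makes it $O(1)$-smooth. The odd links involve disjoint variables, as do the even links and the ramps.

(b) We have $F(0)=0$. By (4), the $j$-th summand of $F$ is at least $-\ell_j-8\kappa s_j\ge-2\ell_j$. The numbers $\ell_j$ in one block sum to $w$.

(c) Let $j\ge1$ be the first index with $\|v_j\|\le\ell_j$, and put $\nu=\min\{\|v_j\|,1\}$. Since $\|v_{j-1}\|\ge\ell_{j-1}\ge s_j$, the vector $z=\bar B_j(\pi(v_{j-1}/s_j))$ lies in $\mathcal K_j$ and satisfies $1\le\|z\|\le4$. By (3), $a=-\nabla\varphi_{\ell_j}(v_j)$ lies in $\mathcal K_j$ and satisfies $\|a\|\ge\nu$.

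The $E_j$-component of $-\nabla F(v)-\mu v$ is
$$a+\kappa\pi'(v_j/s_j)z+r,$$
where $r$ is the averaged backward term of link $j+1$, if present, minus $\mu v_j$. By (4) and (5),
$$\|r\|\le4\kappa\min\{\|v_j\|,2\}+\frac\kappa\ell\|v_j\|\le9\kappa\nu.$$
If $\|v_j\|\ge1$, the component has norm at least $1-13\kappa>1/40$. Otherwise $\pi'(v_j/s_j)=I$. Since $\langle a,z\rangle\ge0$, we have $\|a+\kappa z\|\ge\max\{\nu,\kappa\}$. The component then has norm at least $(1-9\kappa)\kappa>1/40$. $\square$

Call a subspace $W\subseteq E$ *admissible for client $i$* if $\operatorname{dist}(\nabla F_i(v),W)\le\theta$ for all $v\in W$. Put $V_j=E_1\oplus\dots\oplus E_j$ and $V_0=\{0\}$.

For a block with seed link $\sigma$ and a set $A\in\mathcal A$, define unit vectors $u_a\in\mathcal K_{\sigma+a}$ by
$$u_0=\sqrt{1-\theta^2}\,e_0+\theta e_A,\qquad u_{a+1}=u_au_a^\top\quad(0\le a<h).$$
The *$A$-branch* of this block is the subspace
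$$W_A=V_{\sigma-1}\oplus\mathbb Ru_0\oplus\dots\oplus\mathbb Ru_h .$$
It does not contain the output coordinate of the test.

**Lemma 2.** *(a) If $B_{i,j+1}=0$, then $V_j$ is admissible for $i$. (b) The branch $W_A$ is admissible for every $i\notin A$.*

*Proof.* (a) At $v\in V_j$, link $j+1$ vanishes for client $i$, and later links have zero input. The ramps have zero gradient at zero. Hence $\nabla F_i(v)\in V_j$.

(b) Let $v\in W_A$. Contributions in $V_{\sigma-1}$ already lie in $W_A$. We examine the others.

*Ramps.* The variable $v_{\sigma+a}$ is a multiple of $u_a\in\mathcal K_{\sigma+a}$. So are its positive part, its negative part and its ramp gradient.

*Squaring links.* For $B(u)=uu^\top$ and scalars $\alpha,\alpha'$,
$$B(\alpha u_a)=\alpha^2u_{a+1},\qquad B'(\alpha u_a)^*(\alpha'u_{a+1})=2\alpha\alpha'u_a .$$
The Jacobians in (5) preserve these lines. Both contributions therefore lie exactly in $W_A$.

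*Seed link.* Its forward term is $\kappa\alpha^2\pi'(v_\sigma)e_0$ with $|\alpha|\le2$. We have $\operatorname{dist}(e_0,\mathbb Ru_0)=\theta$, and $\pi'(v_\sigma)$ is a contraction that preserves $\mathbb Ru_0$. This term is within $4\kappa\theta$ of $W_A$.

*Test link.* Its output variable is zero, so only the forward term remains. Its size is at most $4\kappa\langle u_h,\Gamma_iu_h\rangle$. The vector $u_h=u_0^{\otimes q}$ is supported on words over $\{0,A\}$. Since $i\notin A$, only the all-zero word contributes, and
$$\langle u_h,\Gamma_iu_h\rangle=(1-\theta^2)^q\le e^{-1/\theta}\le\theta .$$

All remaining terms vanish. The total distance is at most $8\kappa\theta\le\theta$. $\square$

We now hide the chain by a rotation. Let $G=\max_i\sup\|\nabla F_i\|$, $\rho=(G+1)/\mu$ and $\pi_\rho(x)=\rho\,\pi(x/\rho)$. For a linear isometry $U:E\to\mathbb R^d$ and a subspace $W\subseteq E$ with orthogonal projector $P_W$, put
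$$f_i^W(x)=F_i\big(P_WU^\top\pi_\rho(x)\big)+\frac\mu2\|x\|^2,\qquad f_i:=f_i^E .$$
Since $\rho\ge G$, all these functions are $L_1$-smooth with $L_1=L_0+C_\pi+1$. Also $f(0)-\inf f\le2kw$. The function $f_i^W$ depends on $U$ only through $U|_W$.

A *plan* for $N$ rounds assigns to each schedule a sequence of subspaces
$$\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_N\subseteq V_{p-1}.$$
For each client $i$ in round $t$, it also assigns a subspace $W_{t,i}$ that is admissible for $i$ and satisfies $W_{t-1}\subseteq W_{t,i}\subseteq W_t$.

A plan defines a solver. Given a request $(y,\eta)$ with $\eta L_1<1$, the contraction principle gives a unique solution of
$$g=\nabla f_i^{W_{t,i}}(y-\eta g).\tag{6}$$
The solver returns this $g$ if it is $2\theta$-accurate for $f_i$, and the exact answer otherwise. It is thus always $2\theta$-accurate.

**Lemma 3.** *Fix a plan and an $N$-round algorithm. For all sufficiently large $d$ there is an isometry $U$ such that, with this solver, the output satisfies $\|\nabla f(\tilde x)\|\ge1/40$ with probability at least $1/2$.*

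*Proof.* Draw $U$ uniformly, and fix the schedule and the algorithm's random seed. Consider the ideal run in which every answer is given by (6).

By induction, everything known after round $t$ is a function of $U|_{W_t}$. Everything client $i$ computes during round $t$ is a function of $U|_{W_{t,i}}$. Hence each point $x=y-\eta g$ is a function of $U|_W$ for the corresponding $W=W_{t,i}$. The same holds for the output with $W=W_N$. There are at most $NCQ+1$ such points.

Let $D=\dim E$. Given $U|_W$, the image of a unit vector orthogonal to $W$ is uniform on the unit sphere of $(UW)^\perp$. Thus $v=U^\top\pi_\rho(x)$ satisfies
$$\mathbb E\|v-P_Wv\|^2\le\frac{4\rho^2D}{d-D}.$$
Take $d$ large, independently of the schedule and the seed. By Markov's inequality and a union bound, with probability at least $1/2$ all these distances are at most $\min\{1,\theta/L_0\}$.

On this event, admissibility shows that every ideal answer satisfies
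$$\|g-\nabla f_i(x)\|\le\|P_W\nabla F_i(P_Wv)-\nabla F_i(v)\|\le\theta+L_0\|v-P_Wv\|\le2\theta .$$
The actual run therefore equals the ideal run.

At the output, $|v_p|\le1$ because $W_N\subseteq V_{p-1}$. If $\|\tilde x\|\le\rho$, then $U^\top\nabla f(\tilde x)=\nabla F(v)+\mu v$, and Lemma 1(c) applies. Otherwise $\|\nabla f(\tilde x)\|\ge\mu\rho-G=1$. Averaging over the schedule and the seed yields a single $U$ with the stated property. $\square$

***Proof of Theorem 1.***

**Scaling.** Put $\lambda=80\epsilon L_1/L$ and replace $f_i$ by $(L\lambda^2/L_1)f_i(\cdot/\lambda)$. The new functions are $L$-smooth, and gradients are multiplied by $80\epsilon$. A request $(y,\eta)$ corresponds to the unscaled request $(y/\lambda,\eta L/L_1)$. Choose
$$\theta=\frac{\delta}{160\epsilon},\qquad k=\Big\lfloor\frac{\Lambda}{12800L_1w}\Big\rfloor .$$
Then the solver is $\delta$-accurate, Assumption 1 holds, and $h=O(H)$. If $k\ge1$ and a plan for $N$ rounds exists, Lemma 3 gives $\mathbb E\|\nabla f(\tilde x)\|^2\ge2\epsilon^2$. Thus $N$ rounds do not suffice.

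**Informed solvers.** Take $m=0$ and $\ell=3$, so that $w=O(H)$. Split each meta-epoch into halves of $\lceil R/2\rceil$ and $\lfloor R/2\rfloor$ rounds. In the $a$-th half of the run, $1\le a\le k$, let $A$ be the set of clients who do not participate in that half. It has at least $n/3$ elements and is determined by the current permutation.

Throughout this half, let $W_t=W_{t,i}$ be the $A$-branch of block $a$. These subspaces increase with $a$, lie in $V_{p-1}$, and are admissible by Lemma 2(b). This is a plan for at least $kR/3$ rounds, and its solver is informed.

**Causal solvers.** Take $m=\lfloor\sqrt R\rfloor$ and $\ell=R/m$, so that $w=O(\sqrt R+H)$. In meta-epoch $a$, $1\le a\le k$, let $j$ be the number of links before block $a$.

In its $r$-th round, $1\le r\le m$, put $W_t=V_{j+r}$. Links $j+r$ and $j+r+1$ are relays of opposite parity, so one of them vanishes for any given client. By Lemma 2(a), either $V_{j+r-1}$ or $V_{j+r}$ can serve as $W_{t,i}$.

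Now let $A$ be the union of these first $m$ cohorts. Then $|A|=mC=n/\ell$, and no member of $A$ appears again in this meta-epoch. In the remaining rounds, let $W_t=W_{t,i}$ be the $A$-branch of block $a$. It contains $V_{j+m}$ and is admissible by Lemma 2(b). This is a plan for $kR$ rounds, and its solver is causal.

**The additive term.** Let $f_i(x)=Lx^2/2$ on $\mathbb R$. Add $2n\xi\epsilon x$ to the loss of one uniformly random client, where $\xi$ is a uniform sign, and use the exact solver. The initial gap is $2\epsilon^2/L\le\Delta$.

After at most $R/2$ rounds, this client is unseen with probability at least $1/2$. On that event the output is independent of $\xi$. Hence
$$\mathbb E|f'(\tilde x)|^2=\mathbb E|L\tilde x+2\xi\epsilon|^2\ge2\epsilon^2,$$
so some instance of this family requires more than $R/2$ rounds.

In both models the complexity is therefore at least $\max\{R/2,kR/3\}=\Omega(R+R\Lambda/w)$, including when $k=0$. No step required the schedule to be hidden from the algorithm. $\square$

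## C Proofs of the Upper Bounds

Within one cycle, define
$$e_j=\bar g_j-\nabla f(x_j),\qquad\mathcal E=\sum_{j=0}^{J-1}\mathbb E\|e_j\|^2,\qquad\mathcal D=L^2\sum_{j=1}^J\mathbb E\|x_j-x_{j-1}\|^2 .$$

**Lemma 4.** *If $\mathcal E\le2\mathcal D+J\epsilon^2/2$ in every cycle, then $T=\lceil8\Lambda/J\rceil$ cycles suffice.*

*Proof.* Smoothness and $2\langle\nabla f(x_j),\bar g_j\rangle=\|\nabla f(x_j)\|^2+\|\bar g_j\|^2-\|e_j\|^2$ give
$$f(x_{j+1})\le f(x_j)-\frac1{4L}\Big(\|\nabla f(x_j)\|^2+2L^2\|x_{j+1}-x_j\|^2-\|e_j\|^2\Big).$$
Summing over steps and cycles yields $\mathbb E\|\nabla f(\tilde x)\|^2\le4L\Delta/(JT)+\epsilon^2/2\le\epsilon^2$. $\square$

**Lemma 5.** *Let $(\mathcal F_j)$ be a filtration such that $x_0,\dots,x_j$ and $S_1,\dots,S_{j-1}$ are $\mathcal F_j$-measurable. Suppose that, given $\mathcal F_j$, the batch $S_j$ is a uniform $b$-subset of an $\mathcal F_j$-measurable set that omits at most $\beta n$ clients. Then*
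$$\mathcal E\le\begin{cases}3(J/b+4\beta^2J^2)\,\mathcal D+12J^3\delta^2&\text{(recursive)},\\ 3(J^2/b+4\beta^2J^2)\,\mathcal D+27J\delta^2&\text{(anchored)}.\end{cases}$$

*Proof.* The vectors $\nabla f_i(x_j)-\nabla f_i(x_{j^\circ})$ have norm at most $a_j=L\|x_j-x_{j^\circ}\|$. Omitting a fraction at most $\beta$ of them changes their mean by at most $2\beta a_j$. Hence $e_j=e_{j^\circ}+\xi_j+\zeta_j+r_j$, where
$$\mathbb E[\xi_j\mid\mathcal F_j]=0,\qquad\mathbb E[\|\xi_j\|^2\mid\mathcal F_j]\le a_j^2/b,\qquad\|\zeta_j\|\le2\beta a_j,\qquad\|r_j\|\le2\delta .$$
Also $\|e_0\|\le\delta$.

In the recursive variant, the $\xi_j$ are martingale differences and $\sum_j\mathbb Ea_j^2\le\mathcal D$. Unrolling the recursion gives
$$\mathbb E\|e_j\|^2\le3(\mathcal D/b+4\beta^2J\mathcal D+4J^2\delta^2).$$
In the anchored variant, $\mathbb Ea_j^2\le J\mathcal D$, so
$$\mathbb E\|e_j\|^2\le3(J\mathcal D/b+4\beta^2J\mathcal D+9\delta^2).$$
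Sum over $j<J$. $\square$

For a causal solver, take $\mathcal F_j$ to be the entire history before the rounds of step $j$. Then we may take $\beta=J\lceil b/C\rceil/R$.

For an oblivious solver, $x_j$ is determined by the anchor and $S_1,\dots,S_{j-1}$. Conditioning on these alone allows $\beta=Jb/n$.

For an informed solver, we compare the actual run with an exact one.

**Lemma 6.** *In the recursive variant, let $(x_j',\bar g_j')$ be the run with the same anchor and batches but exact gradients. For every solver and $0\le j<J$,*
$$\max\{L\|x_j-x_j'\|,\ \|\bar g_j-\bar g_j'\|\}\le6^j\delta .$$

*Proof.* Denote the left side by $z_j$, so that $z_0\le\delta$. The updates give $L\|x_{j+1}-x_{j+1}'\|\le\frac32z_j$. Smoothness then gives
$$\|\bar g_{j+1}-\bar g_{j+1}'\|\le z_j+\tfrac32z_j+z_j+2\delta .$$
Thus $z_{j+1}\le\frac72z_j+2\delta$, and induction proves the claim. $\square$

***Proof of Theorem 2.*** We verify the hypothesis of Lemma 4. It always holds for $J=1$, since then $\mathcal E\le\delta^2$.

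**(i)** Use the recursive variant with $b=12J$, where $2J\le R$, $84J^3\le n$ and $5J\delta\le\epsilon$. The batches fit in a meta-epoch because $J\lceil b/C\rceil\le J+12J^2/C\le R$. Since $\beta J=12J^3/n\le1/7$, Lemma 5 gives
$$\mathcal E\le\tfrac12\mathcal D+12J^3\delta^2\le\tfrac12\mathcal D+\tfrac12J\epsilon^2.\tag{7}$$

**(ii)** Use the same parameters, with the stronger requirement $\tau:=6^J\delta\le\epsilon/5$. The anchor is independent of the permutation used in step 2. Hence the exact run of Lemma 6 satisfies the first inequality of (7) with $\delta=0$, that is, $\mathcal E'\le\mathcal D'/2$.

Lemma 6 gives $\|e_j-e_j'\|\le2\tau$ and
$$L\|x_{j+1}'-x_j'\|=\tfrac12\|\bar g_j'\|\le L\|x_{j+1}-x_j\|+\tau/2 .$$
Therefore
$$\mathcal E\le2\mathcal E'+8J\tau^2\le\mathcal D'+8J\tau^2\le2\mathcal D+9J\tau^2\le2\mathcal D+\tfrac12J\epsilon^2 .$$

**(iii)** Use the recursive variant with $b=12J$, where $14J^2\le R$, $168J^3\le n$ and $5J\delta\le\epsilon$. Then $\beta J\le J^2/R+12J^3/n\le1/7$. The batches fit, and (7) holds.

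**(iv)** Use the anchored variant with $b=C$, where $4J^2\le R$ and $3J^2\le C$. Here $\beta=J/R$, so $\mathcal E\le\frac74\mathcal D+27J\delta^2$. This suffices because $\delta\le\epsilon/8$.

In each case take the largest positive integer $J$ satisfying the constraints, or $J=1$ if there is none. Then $J=\Omega(J^*)$, and the number of rounds is $2R\lceil8\Lambda/J\rceil=O(R+R\Lambda/J^*)$. $\square$

*Proof of Remark 3.* Use the recursive variant with $J=\max\{1,\lfloor R/12\rfloor\}$ and $b=12J$. If $J>1$, then $b\le C$ and $5J\delta\le\epsilon$. With independent cohorts, Lemma 5 applies with $\beta=0$, which gives (7). Lemma 4 then yields $O(R+\Lambda)$ rounds. $\square$

## D Limitations

The hard instances have finite but extremely large dimension, so the lower bounds constrain dimension-free guarantees such as that of FedCDR. The errors are adversarial, and we do not claim that a particular solver, such as local SGD, produces them. Outside the ranges of Corollary 1, the lower bounds remain valid, but we do not claim that they are tight.
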